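# Does Stochastic Gradient Descent Converge in Distribution? A Neural Network That Cycles Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbieri, Bonforte and Ibarrondo proved that the degenerate Fokker–Planck equation of stochastic gradient descent (SGD) has steady states, and asked whether the distribution of the weights of a neural network converges. We show that the answer is negative, both for that equation and for the discrete algorithm. The network has one hidden layer of at least six tanh units and is trained with the square loss and weight decay. Convergence fails for an open set of data, every sufficiently small learning rate and every batch size. The loss has no spurious local minima and all its saddles are strict. Nevertheless, from every initialization with distinct weights, SGD almost surely abandons the global minimum and cycles among three saddles, with geometrically growing sojourn times. We determine the asymptotic behaviour of its time averages, which is periodic in the logarithm of time. For generic initial distributions, the law of the weights has no limit, even in the Cesàro sense.

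**Keywords:** stochastic gradient descent, degenerate Fokker–Planck equation, asymptotic behaviour, heteroclinic cycle.

## 1 Introduction

A learning problem with $N$ samples is described by losses $L_1,\dots,L_N$ and their mean $L$. With learning rate $\eta$ and batch size $b$, SGD is the Markov chain
$$\theta_{n+1}=\theta_n-\frac\eta b\sum_{i\in \mathsf B_n}\nabla L_i(\theta_n),\tag{SGD}$$
where the batch $\mathsf B_n$ consists of $b$ independent uniform indices. Its diffusion approximation [14] is
$$dX_t=-\nabla L(X_t)\,dt+\sqrt{\frac{\eta}{bN}}\sum_{i=1}^N(\nabla L-\nabla L_i)(X_t)\,d\mathsf W^i_t .\tag{SDE}$$
If $Q$ is the covariance matrix of the gradients $\nabla L_i$ and $\varepsilon^2=\eta/2b$, the law of $X_t$ solves
$$\partial_t\rho=\nabla\cdot\big(\varepsilon^2\nabla\cdot(Q\rho)+\rho\nabla L\big).\tag{FP}$$

Much of the theory of SGD describes a stationary distribution and presumes that training approaches it. Barbieri, Bonforte and Ibarrondo [2] turned this presumption into a problem, their question Q3. They constructed steady states of (FP) without assuming that $Q$ is invertible, and left convergence open for degenerate $Q$ and non-quadratic $L$. They also conjectured that $\rho_t$ is approximately a superposition of profiles centred at the local minima of $L$, and proposed to describe the final distribution by limiting masses $m_i(\infty)$.

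We show that both convergence and this long-time description can fail for a neural network, and that the failure survives perturbations of the data.

### 1.1 Main results

We consider the soft committee machine [16], a network with one hidden layer and unit output weights. With scalar inputs, square loss and weight decay $\lambda>0$, it reads
$$f(w;x)=\sum_{j=1}^m\tanh(w_jx),\qquad L_i(w)=\tfrac12\big(f(w;x_i)-y_i\big)^2+\tfrac\lambda2|w|^2 .$$
From now on $X_t$ denotes **either** the solution of (SDE) **or** the iterate $\theta_{\lfloor t/\eta\rfloor}$ of (SGD), and $\rho_t$ is its law. We identify a weight vector with its increasing rearrangement in
$$\mathcal C=\{w_1\le\dots\le w_m\}.$$
Non-convergence after this identification implies non-convergence before it.

Let $\mathcal S=\{1,3,5\}$. For $a\in\mathcal S$ write $a^\pm=a\pm2 \bmod 6$, and for $j\in\mathbb Z$ write $a_j=2j+1\bmod 6$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

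**Q1: Do the time averages of a single training run converge?**

**Theorem 1.1 (Perpetual cycling).** *Let $m\ge6$, $\lambda>0$ and $0<\delta<1/4$. There exist $N$, a nonempty open set $\mathcal D\subset((0,\infty)\times\mathbb R)^N$ and $\eta_0>0$ such that the following holds for every data set in $\mathcal D$.*

*(i) Up to permutations, $L$ has exactly one local minimum. It is nondegenerate and has distinct weights. All other critical points are strict saddles.*

*(ii) There are three strict saddles $z^a$, $a\in\mathcal S$, and disjoint open balls $B_a$ of radius at most $\delta$ centred at them, with the following property. For every $0<\eta\le\eta_0$ and $b\ge1$, the process has stationary measures $\mu_a$ such that*
$$\mu_a\{w_a=w_{a+1},\ w_{a^+}=w_{a^++1}\}=1,\qquad \mu_a(B_a)\ge1-\delta .$$

*(iii) For such $\eta$ and $b$ there are $\kappa>1$ and positive times $(t_j)_{j\in\mathbb Z}$, with $t_j\le\delta t_{j+1}$ and $t_{j+3}=\kappa t_j$, for which the curve*
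$$\nu_t=\frac1t\sum_{j\in\mathbb Z}\big|[t_j,t_{j+1}]\cap[0,t]\big|\,\mu_{a_j}$$
*describes the time averages. Namely, from every initial point with distinct weights, there is almost surely $\Xi\in(0,\infty)$ such that*
$$\frac1t\int_0^t\varphi(X_s)\,ds-\nu_{t/\Xi}(\varphi)\xrightarrow[t\to\infty]{}0\qquad\forall\varphi\in C_b(\mathcal C).\tag{1.1}$$

The curve $\nu_t$ is nonconstant and satisfies $\nu_{\kappa t}=\nu_t$. Hence the empirical measures almost surely have no limit. Moreover, the fraction of time spent near the global minimum tends to zero. By contrast, full-batch gradient descent with a small step converges to that minimum from almost every initial point, by (i) and [13].

Since the phase $\Xi$ is random, the oscillations could still cancel after taking expectations.

**Q2: Does the distribution of the weights converge?**

**Theorem 1.2 (Non-convergence in law).** *In Theorem 1.1 one can choose $\mathcal D$, $\eta_0$ and an input $x_*$ so that, for all data in $\mathcal D$, all $\eta\le\eta_0$ and all $b$, the averaged prediction*
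$$\frac1t\int_0^t\mathbb E f(X_s;x_*)\,ds$$
*has no limit in each of the following cases. In particular, neither $\rho_t$ nor its Cesàro mean converges weakly.*

*(a) $\rho_0=\mathcal N(\bar w,s^2I)$, for any $s>0$ and Lebesgue almost every $\bar w$.*

*(b) The initial weights are i.i.d., with a density in a certain open dense set of probability densities in $L^1(\mathbb R)$.*

*(c) $\rho_0$ is carried by a certain nonempty open set. In this case, moreover,*
$$\limsup_{t\to\infty}\rho_t(B_a)\ge1-2\delta\qquad\text{for each }a\in\mathcal S .$$

The sets of initial conditions in (a)–(c) may depend on the data, on $\eta$ and on $b$.

**Remark 1.** Here $\nabla L-\lambda w$ and $Q$ are bounded with all their derivatives, so the hypotheses of the existence theorem in [2] hold. Adding any amount of isotropic noise to (SDE) restores exponential convergence [2, Section 4.1], [15]. Without it, Birkhoff's theorem and (1.1) show that every steady state is carried by the set where two weights coincide. Thus no steady state has a density to which the entropy method could be applied.

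**Remark 2.** Take weights $w_j\in\mathbb R^n$ and inputs $x_ie_1$. The additional coordinates decay deterministically, so non-convergence also occurs with arbitrarily many more parameters than samples.

The mechanism is as follows. Equal neurons receive equal updates, so minibatch noise cannot separate them. At $z^a$, two of the pairs $(1,2),(3,4),(5,6)$ are merged. One pair splits slowly, while the other contracts quickly. When the first has split, the second is so tightly merged that it stays merged until a rare fluctuation carries the process uphill to the next saddle. Each round leaves more time for the next fluctuation.

### 1.2 Related work on the long-time behaviour of SGD

Convergence in law is known for strongly convex losses [7], for noise with a density [20], for separable losses [18], and for random maps with negative Lyapunov exponents [3]. Non-convergence at large learning rates is elementary, since gradient steps include the logistic map [18]. The limit cycles in [5] are probability currents within a steady state, convergence to which is assumed there.

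The splitting of merged neurons was analysed by Fukumizu and Amari [8]. Noise can attract SGD to merged configurations [6, 17], and even to maxima of the loss [21]. These works concern attraction to an invariant set, and do not show that the law has no limit.

Attracting heteroclinic cycles are a classical source of divergent time averages [9], and symmetry can make them robust [10]. Hening, Nguyen and Schreiber [11] gave the criterion for attraction to the boundary in stochastic rock–paper–scissors systems. The closest result is due to Bakhtin, Raquépas and Young [1]. They prove almost sure divergence of empirical measures for diffusions on a square whose corners form a stable cycle. The idea of a cycle whose connections are made by noise, with geometrically growing sojourns, appears there.

Our contribution is to realize such a cycle in a neural network, where every sample field is a gradient and only the data can be chosen. The realization holds for all small learning rates and for the discrete algorithm, and it gives non-convergence of the law itself. We use average Lyapunov functions from persistence theory [4], and contraction in a weighted metric in the spirit of [19].

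## 2 Analysis in the drift regime

### 2.1 The landscape

We first enlarge the class of losses. A *model* is a triple $(\lambda,P,\Phi)$, where $P$ is a finite measure with compact support in $(0,\infty)$ and $\Phi$ is an even Schwartz function. Its loss is
$$L(w)=\frac\lambda2|w|^2-\sum_j\int_0^{w_j}\Phi+\frac12\int f(w;x)^2P(dx).$$
Up to an additive constant, a data set gives the model
$$P=\frac1N\sum_i\delta_{x_i},\qquad\Phi(v)=\frac1N\sum_iy_ix_i\operatorname{sech}^2(vx_i).$$
We have $-\partial_jL(w)=F(w_j;w)$, where
$$F(v;w)=-\lambda v+\Phi(v)-\int f(w;x)\,x\operatorname{sech}^2(vx)\,P(dx).\tag{2.1}$$

For $S\subset\{1,\dots,m-1\}$, let $\mathcal C_S$ be the face of $\mathcal C$ on which $w_k=w_{k+1}$ exactly when $k\in S$. A maximal group of equal weights is a *cluster*. By (2.1), $\nabla L$ is tangent to each face.

At a critical point $z\in\mathcal C_S$, define the *splitting rates*
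$$\beta_k(z)=\partial_vF(z_k;z),\qquad k\in S.$$
The vectors $\mathbf e_{k+1}-\mathbf e_k$, $k\in S$, span the normal space of the face. They are eigenvectors of $D^2L(z)$ with eigenvalues $-\beta_k(z)$.

**Proposition 2.1.** *For $m\ge6$ and $\lambda,\delta>0$ there is a model, with $P$ a probability measure, having the following properties.*

*(a) The face $\mathcal C_\emptyset$ contains exactly one critical point, a nondegenerate local minimum.*

*(b) For $a\in\mathcal S$, the face $\mathcal C_{\{a,a^+\}}$ contains exactly one critical point $z^a$. Its coordinates are positive, the Hessian is positive definite along the face, and*
$$-\beta_{a^+}(z^a)>\delta^{-1}\beta_{a'}(z^{a'})>0\qquad\forall a,a'\in\mathcal S.\tag{2.2}$$

*(c) Except for the three numbers $\beta_{a^+}(z^a)$, all splitting rates at all critical points are at least some $\beta>0$.*

*Proof.* Replacing $L(w)$ by $A_1L(A_2w)$, with $A_1,A_2>0$, gives another model and preserves (a)–(c). This lets us normalize $P$ and prescribe $\lambda$ at the end, so we ignore both constraints.

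**Step 1. A gas of repelling particles.** Let
$$G(s)=\int_0^\infty\tanh(e^sx)\operatorname{sech}^2x\,dx .$$
Integration by parts gives $G(s)+G(-s)=1$, so $G'$ is even. Differentiation under the integral then gives $0<G'(s)\le e^{-|s|}$. Put $q_0=\min_{[0,1]}G'$, and fix $0<\alpha<q_0$ with $me^{-q_0/\alpha}<\alpha$. Consider the coercive function
$$\mathcal E(s)=\frac\alpha2|s|^2-\frac m2\sum_js_j-\sum_{j<l}\int_0^{s_j-s_l}\Big(G-\frac12\Big),\qquad-\partial_j\mathcal E=\sum_lG(s_j-s_l)-\alpha s_j .$$
Its critical points lie in $(0,m/\alpha)^m$. If $s_j<s_k$ at such a point, subtracting two equations gives
$$\alpha(s_k-s_j)\ge G(s_k-s_j)-G(0)\ge q_0\min(s_k-s_j,1).$$
Hence $s_k-s_j\ge q_0/\alpha$.

The part of a face on which distinct clusters are this far apart is convex. There, for $\xi\ne0$ tangent to the face,
$$D^2\mathcal E(\xi,\xi)=\alpha|\xi|^2-\sum_{j<l}G'(s_j-s_l)(\xi_j-\xi_l)^2\ge(\alpha-me^{-q_0/\alpha})|\xi|^2>0 .$$
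Each face therefore contains at most one critical point.

A vector with zero sum supported on the cluster of $s_j$ is an eigenvector of $D^2\mathcal E$, with eigenvalue $\alpha-\sum_lG'(s_j-s_l)<0$. A minimizer of $\mathcal E$ on a closed face is critical, by tangency of the gradient. It cannot lie in a smaller face, since splitting a cluster would lower $\mathcal E$. We have shown:

$(*)$ Each face contains exactly one critical point. Its Hessian is positive definite along the face and negative definite on the normal space.

**Step 2. A model with property $(*)$.** Let $I=[v_-,v_+]=[e^{-1/\alpha},e^{(m+1)/\alpha}]$. Take $\lambda>m/v_-^2$ and $P=\mathbf 1_{[1/M,M]}\,dx/x$. The integral in (2.1) is then at most $m\min(1/|v|,M)$ in absolute value.

Choose an even, nonnegative $\Phi\in C_c^\infty$ such that $F_0(v)=\Phi(v)-\lambda v$ satisfies
$$F_0>m\min(1/v,M)\ \text{ on }[0,v_-],\qquad F_0=\frac{m-\alpha\log v}{v}\ \text{ on }I,\qquad F_0<0\ \text{ on }[v_+,\infty).$$
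These requirements are compatible at $v_\pm$, and with $\Phi\ge0$.

For $v<0$ we have $F_0(v)\ge\max(F_0(|v|),\lambda|v|)$. Thus $F(v;w)>0$ for all $v\le v_-$ and all $w$. If all weights are positive, then also $F(v;w)<0$ for $v\ge v_+$. All critical points therefore lie in $I^m$.

Put $s_j=\log w_j$. As $M\to\infty$, in $C^1(I^m)$,
$$w_jF(w_j;w)\longrightarrow m-\alpha s_j-\sum_lG(s_l-s_j)=-\partial_j\mathcal E(s).$$
The critical points of $\mathcal E$ are nondegenerate, so they persist and no others appear. They stay in their faces, by permutation symmetry and local uniqueness. Hence $L$ satisfies $(*)$ for large $M$.

**Step 3. Separating positions.** We arrange that distinct critical points $z,z'\in\mathcal C$ have no coordinate value in common. Suppose $z_j=z'_k$. Add to $L$ the term $\frac t2(f(w;x)-f(z';x))^2$, with $t>0$ small. This gives a model satisfying $(*)$. The point $z'$ stays critical, while $z_j$ moves with initial velocity
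$$-\big(f(z;x)-f(z';x)\big)\,x\sum_l\xi_l\operatorname{sech}^2(z_lx).$$
Here $\xi$ is $D^2L(z)^{-1}$ applied to the projection of $\mathbf e_j$ on the tangent space of the face. It is nonzero and constant on clusters.

The functions $\operatorname{sech}^2(vx)$ with distinct $v>0$ have different decay rates, so they are linearly independent. So are their primitives. All factors above are therefore nonzero analytic functions of $x$, and the velocity is nonzero for a suitable $x>0$. Successively smaller perturbations remove the finitely many coincidences.

**Step 4. Stabilizing three pairs.** Let $p_a=z^a_{a^+}$. Given $\Lambda,\epsilon>0$, choose even smooth functions $\phi_a$, supported within distance $\epsilon$ of $\pm p_a$, with
$$|\phi_a|\le\epsilon,\qquad\phi_a(p_a)=0,\qquad\phi_a'(p_a)=-\Lambda,\qquad\phi_a'\le\epsilon\ \text{ on }(0,\infty).$$
Add $\sum_a\phi_a$ to $\Phi$. For small $\epsilon$, each $z^a$ remains critical, $\beta_a(z^a)$ is unchanged, and $\beta_{a^+}(z^a)$ decreases by $\Lambda$. Fix $\Lambda$ so that (2.2) holds.

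As $\epsilon\to0$, all new critical points lie in arbitrarily small neighbourhoods of the old ones. By Step 3, the gradient is unchanged near each old critical point other than the $z^a$.

For $w$ near $z^a$, the function $F(\cdot;w)$ is unchanged near $z^a_a$, and has derivative at least $\beta_a(z^a)/2$ there. A critical point $w$ near $z^a$ must therefore have $w_a=w_{a+1}$ and $\beta_a(w)\ge\beta_a(z^a)/2$. Its only other possible coincidence is $w_{a^+}=w_{a^++1}$. In that case $w=z^a$, because the bound $\phi_a'\le\epsilon$ keeps $L$ uniformly convex along that face near $z^a$. This proves (a)–(c). ∎

### 2.2 The gradient flow on a simplex

Set $u_j=\arctan w_j$, $u_0=-\pi/2$, $u_{m+1}=\pi/2$, and define the *gaps*
$$g_k=(u_{k+1}-u_k)/\pi,\qquad0\le k\le m.$$
This identifies $\mathcal C$ with the part $\{g_0g_m>0\}$ of the simplex $\Delta=\{g\ge0,\ \sum g_k=1\}$. The gradient flow becomes $\dot u_j=Y(u_j;g)$, where $Y(u;g)=\cos^2u\;F(\tan u;w)$.

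Since $\Phi$ is Schwartz and the inputs are bounded away from zero, $Y$ is smooth on $[-\pi/2,\pi/2]\times\Delta$. At $u=\pm\pi/2$ we have $Y=0$ and $\partial_uY=\lambda$. Thus the flow extends to $\Delta$, with
$$\dot g_k=g_kh_k(g),\qquad h_k(g)=\int_0^1\partial_uY(u_k+\pi tg_k;g)\,dt .$$
At a critical point of $L$, we have $h_k=0$ if $g_k>0$ and $h_k=\beta_k$ if $g_k=0$.

Let $\Psi^0$ be the time-$T$ map, and let $H_k^0=\int_0^Th_k\,dt$ along the flow. Take exponents $c_0=c_m=c'$ and $c_k=c$ for $0<k<m$, and put
$$W_a=\prod_{k\ne a,a^+}g_k^{-c_k},\qquad J_a^0=\exp\Big(-\sum_{k\ne a,a^+}c_kH^0_k\Big).$$
Then $W_a\ge1$, the function $W_a$ is convex, and $W_a\circ\Psi^0=J_a^0W_a$. Finally, define
$$\Gamma_a=\{g_a=g_{a^+}=0\},\qquad Z_a(r)=\{g_k\le r\text{ for some }k\notin\mathcal S\}\cup\{g_a\le r,\ g_{a^-}\le r\}.$$

**Lemma 2.2.** *For the model of Proposition 2.1 there are $c,c'\ge1$, $T>0$ and $r\in(0,1)$ such that, for each $a\in\mathcal S$,*
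$$J_a^0<\tfrac13\ \text{ on }Z_a(r),\qquad\|D(\Psi^0|_{\Gamma_a})\|\,J_a^0<\tfrac13\ \text{ on }\Gamma_a,\qquad e^{H^0_{a^+}}J_a^0<\tfrac13\ \text{ on }\{g_a,g_{a^+}\le r\}.\tag{2.3}$$

*Proof.* Suppose a continuous function has negative mean for every ergodic measure on a compact invariant set. Then its integral over $[0,T]$ tends to $-\infty$ uniformly on that set. Indeed, otherwise a limit of occupation measures would be an invariant measure with nonnegative mean.

Put $\omega_a=\sum_{k\ne a,a^+}c_kh_k$ and $\bar h=\max_k\|h_k\|_\infty$. Let $\mu$ be an ergodic measure of the flow on $Z_a(0)$. There are two cases.

- If $\mu$ is carried by $\mathcal C$, Poincaré recurrence shows that it is a Dirac mass at a critical point. Among $z^1,z^3,z^5$, only $z^{a^-}$ lies in $Z_a(0)$. Its negative rate has index $a$, which does not occur in $\omega_a$. Hence $\mu(\omega_a)\ge c\beta$.
- Otherwise $g_0=0$ a.e. or $g_m=0$ a.e. For $k\in\{0,m\}$ we have $\mu(h_k)=\lambda$ if $g_k=0$ a.e. If $g_k>0$ a.e., then $h_k=\frac d{dt}\log g_k$, so recurrence and Birkhoff's theorem give $\mu(h_k)=0$. Hence $\mu(\omega_a)\ge c'\lambda-cm\bar h$.

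Give the tangent space of $\Gamma_a$ the constant scalar product induced by the $w$-coordinates at $z^a$. Let $\ell_a(g)$ be the largest eigenvalue of the symmetric part of the Jacobian of the vector field on $\Gamma_a$. Then $\ell_a(z^a)<0$ and
$$\log\|D(\Psi^0|_{\Gamma_a})\|\le C+\int_0^T\ell_a\,dt .$$

Choose $c$, and then $c'$, so that both lower bounds for $\mu(\omega_a)$ exceed $\bar h+\max_a\|\ell_a\|_\infty$. The relative boundary of $\Gamma_a$ lies in $Z_a(0)$. The only ergodic measure in its relative interior is $\delta_{z^a}$, and at $z^a$ we have $\omega_a=0$, $\ell_a<0$ and $h_{a^+}<0$.

The first paragraph now applies to $-\omega_a$ on $Z_a(0)$, and to $\ell_a-\omega_a$ and $h_{a^+}-\omega_a$ on $\Gamma_a$. This gives (2.3) for large $T$ and $r=0$, and then for small $r$ by compactness. ∎

Fix these constants, and fix $R$ larger than $r^{-\sum_kc_k}$ and than each $W_a(z^a)$.

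## 3 Analysis in the diffusion regime

### 3.1 Choosing the noise and the data

The loss leaves considerable freedom in the noise, because opposite changes of labels cancel in the mean. We use this freedom to make the uphill transitions possible.

A *control* is a piecewise constant map $t\mapsto\zeta(t)$ from $[0,T]$ to even functions in $C_c^\infty(\mathbb R)$. It acts by replacing $\Phi$ with $\Phi+\zeta(t)$ in the gradient flow. Write $\Psi$ and $H_k$ for the resulting time-$T$ map and logarithmic growth of the gaps.

**Lemma 3.1.** *There is a finite set of controls such that, for every $a\in\mathcal S$ and every $g$ with $W_a(g)\le R$, one of them gives*
$$W_a(\Psi g)<R,\qquad e^{H_a(g)}<\frac r{2R},\qquad e^{H_{a^+}(g)}<\frac r{2R}.\tag{3.1}$$

*Proof.* The weights of $\Psi^0g$ are finite. Divide them into $m-2$ groups: the pairs $(a,a+1)$ and $(a^+,a^++1)$, and singletons. These groups occupy disjoint intervals. Let $0<q_1<\dots<q_{m-2}$ be the distinct coordinates of $z^a$.

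We first move the weights by flows $\dot v=\zeta(v)$ alone. A field equal to $1$ on a long interval translates them all beyond $q_{m-2}$. Then treat the groups from left to right. For group $i$, use a field equal to $q_i-v$ between $q_i$ and the right end of the group, and vanishing near all other groups. All weights are now positive, so this field can be taken even.

If each stage lasts long enough, the final point is arbitrarily close to $z^a$, and both pairs are contracted by arbitrarily small factors. Thus (3.1) holds for the composition of $\Psi^0$ with these flows.

Now multiply the fields by $M$, divide their durations by $M$, and place them at the end of $[0,T]$. As $M\to\infty$, the endpoint and gap factors of the controlled flow converge to those just described. Finally, (3.1) is an open condition on $g$, and $\{W_a\le R\}$ is compact. ∎

**Construction of $\mathcal D$.** Let $\zeta_1,\dots,\zeta_K$ be the nonzero values of these controls. By Lemma A.1, we can approximate $\Phi$ and each $\zeta_l$ in $C_b^1(\mathbb R)$ by
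$$\tilde\Phi(v)=\sum_{i\le n_0}\phi_i\,x_i\operatorname{sech}^2(vx_i),\qquad\tilde\zeta_l(v)=\sum_{i\le n_0}\zeta_{l,i}\,x_i\operatorname{sech}^2(vx_i).$$
Add inputs $x_{n_0+1},\dots,x_n\in\operatorname{supp}P$ with zero coefficients, so that $P_n=\frac1n\sum_i\delta_{x_i}$ is weakly close to $P$. The data set is the union of the $2K$ blocks
$$\mathcal B_l^\pm=\big\{\big(x_i,\ n(\phi_i\pm\zeta_{l,i})\big):1\le i\le n\big\}.$$
The whole data set has model $(\lambda,P_n,\tilde\Phi)$. The block $\mathcal B_l^+$ alone has model $(\lambda,P_n,\tilde\Phi+\tilde\zeta_l)$. So a control is implemented by training on $\mathcal B_l^+$ when $\zeta(t)=\zeta_l$, and on all the data when $\zeta(t)=0$.

These approximations change $F$ and $Y$ by arbitrarily small amounts in $C^1$. The same is true of small perturbations of the resulting data. We may therefore choose an open neighbourhood $\mathcal D$ of this data set on which the following hold uniformly.

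- The strict inequalities (2.3) and the conclusion of Lemma 3.1 remain true, since they concern compact sets and a fixed time interval.
- The nondegenerate critical points $z^a$ persist in their faces and satisfy (2.2). From now on $z^a$ denotes the perturbed point.
- The local minimum persists. Every other critical point is close to a critical point of the original model with a positive splitting rate, and so is a strict saddle.

This proves Theorem 1.1(i).

### 3.2 One-step estimates

Let $\tau=T$ for (SDE) and $\tau=\eta\lceil T/\eta\rceil$ for (SGD). From now on $\Psi$ is the random time-$\tau$ map, and $\mathcal P\psi=\mathbb E\,\psi\circ\Psi$. The superscript $0$ refers to the gradient flow of the data set.

**Lemma 3.2.** *For small $\eta$, the map $\Psi$ extends smoothly to $\Delta$, and $(\Psi g)_k=g_ke^{H_k(g)}$ with $H_k$ smooth. As $\eta\to0$, the variables $\Psi(g)$, $D\Psi(g)$, $e^{\pm H_k(g)}$ and $\nabla H_k(g)$ converge to their counterparts for the gradient flow in every $L^p$, $p<\infty$. The convergence is uniform in $g$ and $b$, and locally uniform in the data. The same holds when the drift is that of a fixed, piecewise constant reweighting of the samples.*

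*Proof.* In the coordinates $u_j$, an SGD step applies the same smooth map $u\mapsto u+\eta Y_{\mathsf B}(u;g)+O(\eta^2)$ to all neurons, where $Y_{\mathsf B}$ is the field of the batch. This map fixes $\pm\pi/2$, and the expansion holds with all derivatives. It multiplies $g_k$ by a smooth factor $1+O(\eta)$ with mean $1+\eta h_k+O(\eta^2)$.

For (SDE), Itô's formula gives the same structure, namely
$$d\log g_k=(h_k+O(\eta))\,dt+O(\sqrt\eta)\cdot d\mathsf W,$$
with coefficients that are smooth on $\Delta$.

In both cases, the derivatives with respect to $g$ solve linear equations with bounded smooth coefficients (see [12] for the diffusion). The drifts differ from the deterministic ones by $O(\eta)$. The quadratic variations of the martingale terms on $[0,\tau]$ carry a factor $\eta$. The Burkholder–Davis–Gundy and Gronwall inequalities give convergence in $L^p$. The exponential moments of $H_k$ are bounded, because its drift and quadratic variation are bounded. ∎

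Define $J_a$ from the $H_k$ as before, so that $W_a\circ\Psi=J_aW_a$. We shrink $\mathcal D$ so that Lemma 3.2 is uniform on it. Below, constants may depend on the data, $\eta$ and $b$, but $\eta_0$ does not.

**Proposition 3.3.** *There is $\eta_0>0$ such that, for $\eta\le\eta_0$, the following hold with some $C,p>0$.*

*(a) $\mathbb EJ_a^2\le C$ on $\Delta$, and $\mathbb EJ_a^2\le\frac14$ on $Z_a(r)$.*

*(b) $\mathbb E\big[\|D(\Psi|_{\Gamma_a})\|J_a\big]\le\frac12$ on $\Gamma_a$.*

*(c) $\mathbb E\big[e^{H_{a^+}}J_a\big]\le\frac12$ on $\{g_a,g_{a^+}\le r\}$.*

*(d) If $W_a(g)\le R$, then (3.1) holds with probability at least $p$.*

*Proof.* Parts (a)–(c) follow from (2.3) and Lemma 3.2.

For (d), take the control given by Lemma 3.1, and let $\pi_i(t)$ be the sample weights implementing it. For (SGD), condition all batches to come from the prescribed blocks. For (SDE), give $\mathsf W^i$ the drift $\sqrt{bN/\eta}\,\pi_i(t)$. In both cases the new law $\tilde{\mathbb P}$ has drift $-\sum_i\pi_i\nabla L_i$, and has a square-integrable density $\mathsf Z$ depending only on the control.

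By Lemma 3.2, the event (3.1) has $\tilde{\mathbb P}$-probability at least $1/2$ for small $\eta$. By Cauchy–Schwarz, its original probability is at least $1/(4\mathbb E\mathsf Z^2)$. There are finitely many controls, which gives $p$. ∎

If $W_a>R$, then $g_k<r$ for some $k\ne a,a^+$. Hence (a) implies
$$\mathcal PW_a^2\le\tfrac14W_a^2+C\,\mathbf 1_{\{W_a\le R\}}\qquad\text{on }\{g_a\le r\}.\tag{3.2}$$
The next lemma shows that, while pair $a$ stays merged, pair $a^+$ merges too.

**Lemma 3.4.** *There are $q<1$ and a function $V_a$, with $g_{a^+}\le V_a\le W_a$, such that $\mathcal PV_a\le qV_a$ on $\{g_a\le r,\ W_a<\infty\}$.*

*Proof.* Put $U=\min(1,g_{a^+}W_a/r)$. We always have $\mathcal PW_a\le CW_a$. There are three cases.

- If $U<1$, then $g_{a^+}<r$, and (c) gives $\mathcal PU\le U/2$.
- If $U=1$ and $W_a\le R$, then (d) gives $\mathcal PU\le(1-p/2)U$.
- If $U=1$ and $W_a>R$, then $\mathcal PU\le U$ and $\mathcal PW_a\le W_a/2$.

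For $V_a=U^{1-\vartheta}W_a^\vartheta$, Hölder's inequality gives
$$\mathcal PV_a\le\max\{(1-p/2)^{1-\vartheta}C^\vartheta,\ 2^{-\vartheta}\}\,V_a .$$
The factor is less than $1$ for small $\vartheta>0$. ∎

## 4 Asymptotic behaviour of the SGD

### 4.1 Three steady states

Let $\Gamma_a^\circ=\mathcal C_{\{a,a^+\}}$ be the relative interior of $\Gamma_a$.

**Proposition 4.1.** *There is a unique stationary probability measure $\mu_a$ on $\Gamma_a^\circ$. It converges to $\delta_{z^a}$ as $\eta\to0$, uniformly in the data and in $b$. For $\psi\in C^1(\Delta)$, the equation $\chi-\mathcal P\chi=\psi-\mu_a(\psi)$ has a solution on $\Gamma_a^\circ$ with*
$$|\chi|\le CW_a,\qquad|\chi(g)-\chi(g')|\le C\big(W_a(g)+W_a(g')\big)|g-g'| .\tag{4.1}$$

*Proof.* By (3.2) and the Krylov–Bogoliubov argument, $\mathcal P$ has an invariant probability $\mu_a$ on $\Gamma_a^\circ$ with $\mu_a(W_a^2)<\infty$. Proposition 3.3(b) and induction give $|\nabla\mathcal P^n\psi|\le2^{-n}\|\nabla\psi\|_\infty W_a$ along $\Gamma_a^\circ$. Since $W_a$ is convex,
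$$|\mathcal P^n\psi(g)-\mathcal P^n\psi(g')|\le2^{-n}\|\nabla\psi\|_\infty\big(W_a(g)+W_a(g')\big)|g-g'| .\tag{4.2}$$
Integrating in $g'$ against $\mu_a$ proves uniqueness. It also shows that $\chi=\sum_{n\ge0}(\mathcal P^n\psi-\mu_a(\psi))$ converges, and (4.1) follows. The transition operators of $X$ commute with $\mathcal P$, so uniqueness makes $\mu_a$ stationary for $X$.

Finally, apply (4.2) at $g=\Psi z^a$ and $g'=z^a$, take expectations, and sum over $n$:
$$|\mu_a(\psi)-\psi(z^a)|\le2\|\nabla\psi\|_\infty W_a(z^a)\,\mathbb E\big[(1+J_a(z^a))\,|\Psi z^a-z^a|\big].$$
The right side tends to zero by Lemma 3.2. ∎

Decreasing $\eta_0$ gives Theorem 1.1(ii). Define the mean rates
$$e_a=\mu_a(\mathbb EH_a),\qquad\gamma_a=-\mu_a(\mathbb EH_{a^+}),\qquad\kappa_a=\gamma_a/e_a .$$
As $\eta\to0$, we have $e_a\to T\beta_a(z^a)$ and $\gamma_a\to-T\beta_{a^+}(z^a)$. By (2.2), we may assume
$$\gamma_a>e_{a'}/\delta>0\qquad\forall a,a'\in\mathcal S.\tag{4.3}$$
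In particular $\kappa_a>4$.

### 4.2 One passage near a saddle

Write $\hat X_n=X_{n\tau}$, and call $D_k=-\log g_k\ge0$ the *depth* of gap $k$. An interior point of $\Delta$ is *$a$-ready with depth $D$* if
$$D_a=D,\qquad D_k\le\sqrt D\quad\text{for all }k\ne a,a^+ .$$
A *passage* starts at such a point and ends at the stopping time $\sigma=\inf\{n:D_a(\hat X_n)\le\sqrt D\}$.

Let $A$ be one of the one-step functionals $H_a$, $H_{a^+}$ or $\int_0^\tau\varphi(X_t)\,dt$, where $\varphi\in C^1(\Delta)$. Denote its value in step $i$ by $A_i$. Its mean $\bar A(g)=\mathbb E_gA$ belongs to $C^1(\Delta)$. The three values of $\mu_a(\bar A)$ are $e_a$, $-\gamma_a$ and $\tau\mu_a(\varphi)$.

**Lemma 4.2.** *Start at an $a$-ready point with sufficiently large depth $D$. With probability at least $1-CD^{-3/5}$, we have $\sigma<\infty$, $D_k(\hat X_\sigma)\le\sqrt D$ for every $k\ne a^+$, and*
$$\Big|\sum_{i<n}A_i-n\mu_a(\bar A)\Big|\le CD^{4/5}\qquad\forall n\le\sigma .\tag{4.4}$$

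*Proof.* Put $W=W_a$, $n_1=\lceil D^{7/10}\rceil$ and $n_2=\lceil2D/e_a\rceil$. Each event discarded below has probability $O(D^{-3/5})$.

**Step 1. Reaching the face $\Gamma_a$.** The $A_i$ have bounded sixth moments. By the Minkowski and Markov inequalities, we may assume $\sum_{i<n_1}|A_i|\le D^{4/5}$. For $A=H_a$, this implies $\sigma>n_1$.

Before time $\sigma$ we have $g_a\le r$, and initially $W\le e^{C\sqrt D}$. Lemma 3.4 and (3.2) therefore give, for $n\ge n_1$,
$$\mathbb E[g_{a^+}(\hat X_n);\,n\le\sigma]\le q^ne^{C\sqrt D},\qquad\mathbb E[W(\hat X_n)^2;\,n\le\sigma]\le C .\tag{4.5}$$
By Markov's inequality and a union bound, we may assume
$$g_{a^+}(\hat X_n)\le e^{-\sqrt D},\qquad W(\hat X_n)\le D^{4/5}\qquad\text{for }n_1\le n\le\sigma\wedge n_2 .\tag{4.6}$$

**Step 2. An approximate Poisson equation.** Let $\Pi g\in\Gamma_a^\circ$ be obtained by setting $g_a=g_{a^+}=0$ and renormalizing. Then
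$$W(\Pi g)\le W(g),\qquad|\Pi g-g|\le2(g_a+g_{a^+}).$$
Take $\chi$ from Proposition 4.1 with $\psi=\bar A$, and put $\tilde\chi=\chi\circ\Pi$. The defect $\mathcal R=\bar A-\mu_a(\bar A)+\mathcal P\tilde\chi-\tilde\chi$ equals
$$\mathcal R(g)=\bar A(g)-\bar A(\Pi g)+\mathbb E\big[\chi(\Pi\Psi g)-\chi(\Psi\Pi g)\big].$$
By Lemma 3.2, both $\Pi\Psi g$ and $\Psi\Pi g$ are within $C(g_a+g_{a^+})$ of $\Psi g$ in $L^2$. At both points, $W$ has $L^2$ norm at most $CW(g)$. Hence (4.1) and Cauchy–Schwarz give
$$|\mathcal R|\le CW\,(g_a+g_{a^+}).$$

**Step 3. Summation.** For $n_1\le n\le\sigma\wedge n_2$,
$$\sum_{i=n_1}^{n-1}\big(A_i-\mu_a(\bar A)\big)=M_n+\tilde\chi(\hat X_{n_1})-\tilde\chi(\hat X_n)+\sum_{i=n_1}^{n-1}\mathcal R(\hat X_i),$$
where $M$ is the martingale with increments
$$\mathbf 1_{\{i<\sigma\}}\big(A_i+\tilde\chi(\hat X_{i+1})-\bar A(\hat X_i)-\mathcal P\tilde\chi(\hat X_i)\big).$$
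By (4.5), these increments have bounded variances. By Doob's inequality, we may assume $\max_{n\le n_2}|M_n|\le D^{4/5}$. The other terms are $O(D^{4/5})$, by (4.6) and because $g_a<e^{-\sqrt D}$ before time $\sigma$. This proves (4.4) up to $\sigma\wedge n_2$.

For $A=H_a$ it gives $D_a(\hat X_n)=D-ne_a+O(D^{4/5})$. This would be negative at $n=n_2$, so $\sigma<n_2$. Finally, (4.6) gives $D_k(\hat X_\sigma)\le\log D$ for $k\ne a,a^+$. ∎

Call the passage *successful* if the conclusions hold for $A=H_a$ and $A=H_{a^+}$. In that case
$$\sigma=D/e_a+O(D^{4/5}),\qquad D_{a^+}(\hat X_\sigma)=D_{a^+}(\hat X_0)+\kappa_aD+O(D^{4/5}).\tag{4.7}$$
For large $D$, the endpoint is $a^+$-ready with depth at least $2D$, and a new passage begins. By the strong Markov property,
$$\mathbb P(\text{all passages succeed})\ge1-C\sum_{j\ge0}(2^jD)^{-3/5}\ge1-C'D^{-3/5}.\tag{4.8}$$
Fix $D_*$ so that all this holds for $D\ge D_*$, with the last bound at least $1/2$.

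### 4.3 Perpetual cycling: proof of Theorem 1.1(iii)

**Step 1. The cycle is entered almost surely.** Let $W_*=\min_aW_a$. If $W_*(g)>R$, then either $g_k<r$ for some $k\notin\mathcal S$, or $g_1,g_3,g_5<r$. In both cases $g\in Z_a(r)$ for every $a$, so $\mathcal PW_*\le W_*/2$ at $g$. Since $W_*\ge1$, the chain reaches $\{W_*\le R\}$ almost surely from every interior point.

At that time $W_a\le R$ for some $a$. With probability at least $p^n$, the event (3.1) then occurs $n$ times in a row. Afterwards $D_a\ge n\log2$, and $D_k\le\log R$ for $k\ne a,a^+$. For a fixed large $n$, this point is $a$-ready with depth at least $D_*$.

Let $\Omega_*$ be the event that an infinite sequence of successful passages starts at some time, with depth at least $D_*$. We have shown that $\mathbb P(\Omega_*\mid\mathcal F_{i\tau})\ge p^n/2$ for every $i$. Lévy's zero–one law gives $\mathbb P(\Omega_*)=1$.

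**Step 2. The schedule.** Define $(d_j)_{j\in\mathbb Z}$ by $d_0=1$ and $d_{j+1}=\kappa_{a_j}d_j$. Put
$$\kappa=\kappa_1\kappa_3\kappa_5,\qquad t_j=\sum_{i<j}\tau d_i/e_{a_i}.$$
Then $t_{j+3}=\kappa t_j$. Consecutive terms of the sum have ratio $\gamma_{a_i}/e_{a_{i+1}}>1/\delta$ by (4.3), so $t_j\le\delta t_{j+1}$.

On $\Omega_*$, number the passages so that passage $j$ starts at an $a_j$-ready point. Let $D^{(j)}$ be its depth and $T_j$ its starting time. After the first passage, all other initial depths are at most $\sqrt{D^{(j)}}$. So (4.7) gives
$$D^{(j+1)}=\kappa_{a_j}D^{(j)}\big(1+O((D^{(j)})^{-1/5})\big).$$
The relative errors are summable. Hence $D^{(j)}/d_j$ converges to some $\Xi\in(0,\infty)$. By (4.7) again, $T_j/t_j\to\Xi$.

**Step 3. Time averages.** Fix $\varphi\in C^1(\Delta)$. By Lemma 4.2 and Borel–Cantelli, almost surely (4.4) holds for $A=\int_0^\tau\varphi$ in all but finitely many passages. For $T_j\le t<T_{j+1}$ we obtain
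$$\int_0^t\varphi(X_s)\,ds=\sum_i\big|[T_i,T_{i+1}]\cap[0,t]\big|\,\mu_{a_i}(\varphi)+O\big((D^{(j)})^{4/5}\big).$$
The error is $o(t)$, because $D^{(j)}=O(T_j)$. Replacing each $T_i$ by $\Xi t_i$ also costs $o(t)$, because the $t_i$ grow geometrically.

This proves (1.1) simultaneously for a countable dense subset of $C(\Delta)$, and hence for all of $C(\Delta)$. The family $(\nu_t)$ is tight in $\mathcal C$, so (1.1) extends to $C_b(\mathcal C)$. ∎

### 4.4 Non-convergence in law: proof of Theorem 1.2

By the linear independence noted in Step 3 of Proposition 2.1, there is $x_*$ with $f(z^1;x_*)\ne f(z^3;x_*)$. Put $\varphi=f(\cdot;x_*)$. After shrinking $\mathcal D$ and $\eta_0$, we have $\mu_1(\varphi)\ne\mu_3(\varphi)$. The continuous function $t\mapsto\nu_t(\varphi)$ is then nonconstant. Choose $s_1,s_2$ with $\nu_{s_1}(\varphi)>\nu_{s_2}(\varphi)$.

We first find initial points with a nearly deterministic phase. For large $D$, consider the nonempty open set
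$$O_D=\{D<D_1<D+1,\quad D_k<\sqrt D\ \text{ for all }k\ne1\}.$$
Start in $O_D$. By (4.8), all passages succeed with probability $1-O(D^{-3/5})$. On that event, Step 2 above applies from $j=0$ and gives
$$\Xi=D\big(1+O(D^{-1/5})\big).\tag{4.9}$$

Write $\bar\varphi(t)=\frac1t\int_0^t\varphi(X_s)\,ds$. For $w$ with distinct coordinates, (1.1) and bounded convergence show that the following limit exists:
$$\mathcal H(w)=\lim_{n\to\infty}\mathbb E_w\big[\bar\varphi(\kappa^nDs_1)-\bar\varphi(\kappa^nDs_2)\big]=\mathbb E_w\big[\nu_{Ds_1/\Xi}(\varphi)-\nu_{Ds_2/\Xi}(\varphi)\big].$$
The function $\mathcal H$ is bounded, measurable and symmetric. By (4.9), we can fix $D$ so large that $\mathcal H>0$ on $O_D$. If $\int\mathcal H\,d\rho_0\ne0$, then $\mathbb E\bar\varphi(t)$ has no limit. We check this condition in each case.

(a) The convolution of $\mathcal H$ with a Gaussian is real analytic. It is not identically zero, because Gaussian convolution is injective on $L^\infty$. Its zero set therefore has measure zero.

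(b) The map $\varrho\mapsto\int\mathcal H\,\varrho^{\otimes m}$ is a continuous homogeneous polynomial on $L^1(\mathbb R)$. If it vanished at every probability density, polarization and symmetry would give $\mathcal H=0$ almost everywhere. So it is nonzero at some density $\varrho_*$. On the segment from any other density to $\varrho_*$, it has finitely many zeros. It is therefore nonzero on an open dense set of densities.

(c) The condition holds for every $\rho_0$ carried by $O_D$. If $a_j=a$, then
$$\nu_{t_{j+1}}(B_a)\ge(1-\delta)^2>1-2\delta,$$
and $\nu_t(B_a)$ is continuous in $t$. Combine (1.1), (4.9), the portmanteau theorem and Fatou's lemma. For $D$ large enough, the Cesàro means of $\rho_t(B_a)$ at the times $\kappa^nDt_{j+1}$ have lower limit at least $1-2\delta$. Hence $\limsup_t\rho_t(B_a)\ge1-2\delta$. ∎

## 5 Some conclusions and open questions

Smoothness, confinement, a landscape without spurious minima, generic data and a small learning rate do not together guarantee that SGD converges in distribution. In our examples the asymptotic mass near the minimum is zero, and the masses near three saddles have no limits. A general convergence theorem for networks must therefore control the noise near merged neurons.

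**Open questions.**

i) **Time scales.** Our theorems concern $t\to\infty$ at a fixed learning rate, as does the question in [2]. Entering the cycle requires rare fluctuations, and the data are specially constructed. We do not claim that the cycle is visible in practical training times. How does the entrance time depend on $\eta$?

ii) **Other architectures.** The proof uses the ordering of scalar weights and the fixed output layer. Is there an open set of data with the same behaviour when inputs are multidimensional and both layers are trained?

iii) **Exceptional initial laws.** Theorem 1.1 applies to every initial law with a density, whereas Theorem 1.2 allows an exceptional set. Can the oscillations cancel exactly for a centred Gaussian initialization?

## Appendix A. Forces generated by the labels

**Lemma A.1.** *Let $\mathcal X$ be the space of even $C^1$ functions that vanish at infinity together with their derivative, with the $C^1_b$ norm. The functions $v\mapsto\operatorname{sech}^2(vx)$, $x>0$, span a dense subspace of $\mathcal X$.*

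*Proof.* By the Hahn–Banach and Riesz theorems, a continuous functional on $\mathcal X$ is an even distribution $\mathcal T$ that is the sum of a finite measure and the derivative of a finite measure. Thus $\hat{\mathcal T}$ is continuous, even and $O(1+|\xi|)$.

Suppose $\mathcal T$ annihilates all the given functions. The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Hence, for every $t>0$,
$$0=\int_0^\infty\frac{\xi\,\hat{\mathcal T}(\xi)}{\sinh(t\xi)}\,d\xi=2\sum_{n\text{ odd}}\mathcal L(nt),\qquad\mathcal L(t)=\int_0^\infty\xi\,\hat{\mathcal T}(\xi)e^{-t\xi}\,d\xi .$$
The number $M=\sup_{t\ge1}t^2|\mathcal L(t)|$ is finite. Isolating the term $n=1$ gives
$$M\le M\sum_{n\ge3,\ n\text{ odd}}n^{-2}=\Big(\frac{\pi^2}8-1\Big)M,$$
so $M=0$. Uniqueness of the Laplace transform gives $\hat{\mathcal T}=0$. Even Schwartz functions are dense in $\mathcal X$, so the functional is zero. ∎
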